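# The Computational Price of a Low Effective Poison Rate in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $m$ workers with $n$ examples each, a fraction $\alpha<1/2$ of whom hold poisoned data. Yu and Fang proposed judging a defense by its effective poison rate (EPR): defended training should behave like ordinary training on slightly poisoned data. Their guarantee measures "slightly" through a hypothesis class and relies on an optimization oracle. We take the requirement literally and determine what it costs.

For every training algorithm of size $T$ that reads its data through averages, such as gradient descent, we give a defense that uses $T^{O(k)}\mathrm{poly}(n/\alpha)$ workers and time. Its entire training run equals an undefended run on a distribution within $O(\alpha/k)$ of the clean one. This holds in squared Hellinger distance up to $k\approx n$, and in total variation up to $k\approx\sqrt{n/\ln(1/\alpha)}$. Apart from the logarithm, these are the statistical limits.

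We also prove that the exponent is necessary. For every fixed $n$, however large, a statistical query defense with EPR $\alpha/(100k)$ must have complexity $T^{\Omega(k)}$. The proof rests on a fact of independent interest: the parity of $N$ bits is a product of two Boolean functions that are each fooled by $o(N)$-wise independence.

## 1 Introduction

In a data poisoning attack on federated learning, every worker follows the protocol, but some local datasets are written by an adversary. High accuracy on clean data is not a sufficient defense, because an accurate model can still carry a Trojan. Yu and Fang [18] therefore introduced the effective poison rate. Informally, a defense has EPR $c$ if its outcome could have come from ordinary training with a fraction $c$ of poisoned data.

Read literally, this would be a very useful guarantee. Whatever is known about a training algorithm under $c$-poisoning would transfer to the federated system, whatever the attacker wants. Existing results do not provide it. Yu and Fang, like Jain and Orlitsky [10] before them, produce data that are close to the clean data when tested against a class $\mathcal H$. A trigger that $\mathcal H$ does not detect may keep its full mass $\alpha$. Both methods also need to optimize a nonconvex statistic over $\mathcal H$.

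We ask how far the literal poison rate can be reduced for an arbitrary training algorithm, and at what cost. We work in the regime of [18], with few examples per worker and many workers.

**(a) Reducing the poison rate by a factor $k$ requires complexity $T^{\Omega(k)}$.** We prove this for statistical query defenses, for every fixed $\alpha$ and $n$ (Theorem 3.1). With unlimited computation, polynomially many workers suffice for rate $O(\alpha/\sqrt n)$ (Proposition 5.2). Yet a statistical query defense whose complexity is a fixed polynomial in $T$ gains only a constant factor over having no defense.

**(b) An algorithm matches this exponent for every training algorithm.** It needs no oracle, and no assumption on the model, the loss or the clean distribution (Theorem 5.1). Its discriminator is a linear program that separates real workers from synthetic ones. At $k\approx n$, examples outside the clean support get effective mass $O(\alpha/n)$. Each poisoned worker then counts for only a constant number of such examples.

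**(c) Being fooled by bounded independence is not preserved by products, even up to a constant factor in the degree.** Theorem 3.2 proves this by a recursive construction. We use it to hide a statistic whose mean is easy to query, while the clipped version that a defense needs is hard to find.

We treat IID normal workers. As is usual for such results, the lower bound is in the statistical query model and the algorithm works with samples. The algorithm reveals per-example query values to the server, and we have not optimized its constants.

## 2 Problem formulation and goals

**Participants.** There is one server and there are $m$ workers. Worker $i$ holds a dataset $\mathcal W_i\in\mathcal Z^n$, where $\mathcal Z$ is finite. For a measure $P$ we write $Pf=\sum_zP(z)f(z)$.

**Attack model.** An unknown fixed set of at least $(1-\alpha)m$ normal workers draw their datasets independently from $D^{\otimes n}$. The adversary sees these datasets and chooses all the others. The server knows $\alpha$ but not $D$.

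### 2.1 Training algorithms

**Definition 2.1** (Trainer). A trainer $\mathcal T$ is a deterministic algorithm that accesses a distribution $P$ on $\mathcal Z$ through adaptively chosen queries $\phi:\mathcal Z\to[-1,1]$ with fixed-point values. Each answer is $P\phi$, rounded to a fixed precision. The trainer has *size* $T\ge2$ if $|\mathcal Z|\le2^T$ and it runs in time $T$, including the time to evaluate all its queries on one example. We write $\mathcal T(P)$ for the whole run, with all queries, answers and outputs.

Full-batch gradient descent or Adam with clipped per-example gradients is a trainer, on any network. A randomized algorithm becomes a trainer once its seed is fixed.

### 2.2 Strong effective poison rate

Let $H^2(P,P')=1-\sum_z\sqrt{P(z)P'(z)}$. Recall that $H^2\le d_{TV}$.

**Definition 2.2** (Strong EPR). An output has *TV-EPR* at most $c$ if it equals $\mathcal T(D')$ for a probability distribution $D'$ on $\mathcal Z$ with $d_{TV}(D,D')\le c$. *Hellinger-EPR* is defined in the same way with $H^2(D,D')\le c$.

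Total variation dominates every $\mathcal H$-divergence. If $\mathcal T$ has excess classification error at most $\epsilon$ on every distribution, TV-EPR $c$ gives attack loss at most $\epsilon+2c$. Hellinger-EPR controls triggers that never occur in clean data. Indeed, by Cauchy–Schwarz,
$$H^2(D,D')\le c\quad\Longrightarrow\quad D'(\operatorname{supp}D)\ge1-2c.\tag{1}$$

## 3 Lower bound

As in [18], lower bounds are stated for workers drawn from a mixture $(1-\alpha)D^{\otimes n}+\alpha P_{\rm bad}$.

### 3.1 Statistical lower bound

Take $\mathcal Z=\{0,1\}$ and let the trainer report the mean to high precision. The adversary can make two Bernoulli laws at distance $\Omega(\alpha/\sqrt n)$ indistinguishable [16]. Hence TV-EPR $\Omega(\alpha/\sqrt n)$ is unavoidable. Since $(1-\alpha/n)^n\ge1-\alpha$, it can also make the means $0$ and $\alpha/n$ indistinguishable. Hence Hellinger-EPR $\Omega(\alpha/n)$ is unavoidable.

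### 3.2 Computational lower bound

A *statistical query (SQ) defense* [8, 12] adaptively chooses functions $\Phi:\mathcal Z^n\to[-1,1]$ of an entire local dataset. It receives their means under the mixture up to an adversarial error $\tau$. It may be randomized and has unlimited computation. Its *complexity* is the number of queries divided by $\tau^2$.

**Theorem 3.1** (Lower bound). *Fix $\alpha\in(0,1/2)$ and integers $n,k\ge1$. There are trainers of arbitrarily large size $T$ with the following property. Every SQ defense that, on every instance, attains Hellinger-EPR at most $\alpha/(100k)$ with probability at least $2/3$ has complexity at least $T^{k/3}$. The same therefore holds for TV-EPR.*

The hard trainer only reports low-degree moments. The attack uses a nonnegative statistic $u$ that equals $1$ on clean examples. Poisoned examples mostly have $u=0$ and occasionally have a huge value. These values are tuned so that products of $u$ over at most $k$ examples look like those of independent examples with mean about $1-\alpha/k$.

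Clipping $u$ would expose the attack. We must therefore encode $u$ so that low-degree moments determine its mean but not its clipped mean. The next theorem makes this possible.

A distribution on $\{\pm1\}^B$ is *$K$-wise uniform* if every set of at most $K$ coordinates is uniform. Call $f$ *$(K,\delta)$-balanced* if $|\mu f|\le\delta$ for every $K$-wise uniform $\mu$. A *character* of $\mathbb F_2^J$ is a homomorphism to $\{\pm1\}$.

**Theorem 3.2** (Splitting parity). *Let $J\ge2$ and let $\zeta$ be a nontrivial character of $\Omega=\mathbb F_2^J$. For all $\Lambda,\delta>0$ there are integers $K\ge1$, $N\ge\Lambda K$ and $B$, and a map $\omega:\{\pm1\}^B\to\Omega$, such that:*

- *$\zeta\circ\omega$ is the product of $N$ of the bits;*
- *$\xi\circ\omega$ is $(K,\delta)$-balanced for every other nontrivial character $\xi$.*

For $J=2$, the two balanced functions multiply to the parity. The proofs are in Appendices A.1 and A.2.

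## 4 Algorithm

**Algorithm overview.** We keep the two phases of [18], but assign weights to individual examples. The weights form a distribution $\rho$ on the $mn$ pooled examples. The first phase adjusts $\rho$ until synthetic workers drawn from $\rho$ resemble the real ones. The second phase runs the unmodified trainer on $\rho$.

Fix $\alpha_0<1/2$ with $0<\alpha\le\alpha_0$, an integer $k\ge1$, and a failure probability $\delta$. Set
$$\kappa=1-2\alpha_0,\quad \varepsilon=\frac{\kappa\alpha}{100},\quad \varepsilon_1=\frac{\varepsilon}{8n},\quad b=\frac{70\alpha}{\kappa^{3/2}},\quad s=\Big\lfloor\Big(\frac{\varepsilon}{4b}\Big)^2\frac nk\Big\rfloor,\quad \ell=ks.$$
The ratio $\varepsilon/b$ depends only on $\alpha_0$. Also set
$$R=\lceil\varepsilon_1^{-2}\rceil,\qquad I=\lceil2\varepsilon^{-1}\ln(4R/\delta)\rceil,\qquad M=\lceil C_0\varepsilon_1^{-2}(nT+\ln(4R/\delta))\rceil,$$
where $C_0$ is a large absolute constant. Let $\widehat P$ be the empirical distribution of the $m$ real datasets.

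**Discriminator.** Let $V$ be the span of the constant function and the queries made in the run $\mathcal T(\rho)$. Split the first $\ell$ examples of a dataset into $k$ blocks of size $s$, and let $\bar u^{(l)}$ be the average of $u$ on block $l$. Define
$$\mathcal F=\operatorname{span}\{\bar u_1^{(1)}\cdots\bar u_k^{(k)}:u_1,\dots,u_k\in V\},\qquad \dim\mathcal F\le(T+1)^k.$$
Let $\widetilde P$ be the empirical distribution of $m$ fresh synthetic datasets from $\rho^{\otimes\ell}$. The server computes a basic optimal solution of the linear program
$$\max_{F\in\mathcal F}\ \widehat P\min(F,1)-\widetilde PF\quad\text{subject to }F\ge0\text{ on all these real and synthetic datasets.}\tag{2}$$

**Probes.** A solution $F$ is turned into functions of a single example. Let $Q$ be $F$ clipped to $[0,1]$. Draw fresh $y^1,\dots,y^M\sim\rho^{\otimes\ell}$ and put
$$g_j(z_1,\dots,z_j)=\frac1M\sum_{a=1}^MQ(z_1,\dots,z_j,y^a_{j+1},\dots,y^a_\ell),\qquad q_{j,x}(z)=g_j(x,z)-g_{j-1}(x).$$
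The *probes* are the functions $\pm q_{j,x}$, where $1\le j\le\ell$ and $x$ consists of the first $j-1$ examples of some worker.

**Test.** Given $q:\mathcal Z\to[-1,1]$ and $0<\lambda\le\kappa/8$, run the walk $\kappa/4+\lambda\sum_{i\le j}q(z_i)$ along a dataset. Stop when it leaves $(\kappa/8,1-\kappa/8)$, or after $n$ steps. Its final value $\Psi_{q,\lambda}$ lies in $[0,1]$. The test *accepts* $q$ if
$$\widehat P\Psi_{q,\lambda}>\kappa/4+\alpha+2\varepsilon$$
for some $\lambda\ge\alpha/n$ of the form $(\kappa/8)(1+\kappa/8)^{-i}$, $i=0,1,\dots$

**Algorithm 1: Reweight and train**

1. Let $\rho$ be uniform on the pooled examples.
2. Repeat for at most $R$ rounds:
   - Run $\mathcal T(\rho)$ and form $\mathcal F$.
   - Solve (2) for $I$ independent synthetic samples. If every value is at most $\alpha+5\varepsilon$, go to step 3.
   - Take a solution of larger value and find an accepted probe $q$. Abort if there is none.
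   - Update $\rho(z)\propto\rho(z)(1+\varepsilon_1q(z))$.
3. Return $\mathcal T(\rho)$.

## 5 Analysis

In this section $c,C>0$ depend only on $\alpha_0$.

**Theorem 5.1** (Upper bound). *Let $\mathcal T$ be any trainer of size $T$, let $1\le k\le cn$, and let $m\ge(T^kn/\alpha)^C\ln(2/\delta)$. Algorithm 1 runs in time polynomial in $m$. With probability at least $1-\delta$, its output has:*

- *Hellinger-EPR at most $C\alpha/k$;*
- *TV-EPR at most $C\alpha/k$, provided that $k\le c\sqrt{n/\ln(1/\alpha)}$.*

The exponent matches Theorem 3.1 throughout both ranges. For constant $\alpha$, the optimal TV-EPR thus costs $T^{\Theta(\sqrt n)}$, and the optimal Hellinger-EPR costs $T^{\Theta(n)}$. The next statement shows that the first of these costs is not due to a lack of data.

**Proposition 5.2** (Unlimited computation). *If $m\ge(Tn/\alpha)^C\ln(2/\delta)$, an exhaustive-search variant of Algorithm 1 attains TV-EPR at most $C\alpha/\sqrt n$ with probability at least $1-\delta$.*

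The proofs are in Appendices A.3–A.8.

## 6 Related work

**Poisoning in federated learning:** Robust gradient aggregation [3, 17] bounds the error of each update. It does not make all the updates consistent with one slightly poisoned distribution. Farhadkhani et al. [7] show in a personalized setting that data poisoning can emulate gradient attacks. The notion of EPR and the two-phase design come from Yu and Fang [18].

**Untrusted batches:** Qiao and Valiant [16] established the rate $\alpha/\sqrt n$ for discrete distributions, and one of their algorithms uses tensors of order $n$. Efficient algorithms followed in [4, 9], and general hypothesis classes were treated in [10, 13]. Up to a logarithmic factor, Proposition 5.2 can also be derived from [10] and our Lemma 6. Task-specific results for a poisoned majority appear in [5]. The closest computational lower bound we know is that of Kamath et al. [11], who give SQ evidence for a gap of $\sqrt{\ln(1/\alpha)}$ for discrete distributions. Theorem 3.1 shows a gap of order $\sqrt n$ for general trainers.

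**Techniques:** Deriving SQ lower bounds from moment matching follows [6, 8]. The duality between bounded independence and sandwiching polynomials is from Bazzi [2]. The use of symmetrization and Chebyshev polynomials is classical; see [14]. Updating weights against distinguishers and extracting probes by a hybrid argument are standard. Marcussen, Putterman and Vadhan [15] give a related reduction from many-sample to one-sample distinguishers, without corruption. Lemma 6(b) is a constrained version of Alberti's formula for fidelity [1]. We do not know of an earlier statement of Theorem 3.2.

## 7 Conclusion

Every trainer can be protected so that poisoned workers have exactly the effect of a small change in the data distribution. Reducing that change to $O(\alpha/k)$ costs $T^{O(k)}$, and SQ defenses cannot do with a smaller order of exponent. The corresponding trade-off for non-IID workers remains open.

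## A Proofs

The auxiliary symbols in A.1 and A.2 are independent of those in Section 4.

### A.1 Proof of Theorem 3.2

An unqualified $\mathbb E$ refers to uniform bits. We use two standard facts.

- **LP duality** [2]. The maximum of $\mu f$ over $K$-wise uniform $\mu$ equals the minimum of $\mathbb EP$ over polynomials $P\ge f$ of degree at most $K$.
- **Chebyshev growth.** If $\varphi$ has degree at most $\theta$ and $|\varphi|\le1$ on $[0,1]$, then $|\varphi(-s)|\le e^{2\theta\sqrt s}$ for $s\ge0$.

**Lemma 1** (Disjoint products). *Let $f_1,\dots,f_h$ take values in $[-1,1]$ and depend on disjoint sets of bits. If each $f_i$ is $(K_i,\delta)$-balanced and $\delta\le1$, then $\prod f_i$ is $(\sum K_i,\ \delta+(1+\delta)^h-1)$-balanced.*

*Proof.* Duality gives $P_i^-\le f_i\le P_i^+$ of degree at most $K_i$, with means in $[-\delta,\delta]$. Put $P_i=(P_i^++P_i^-)/2$ and $t_i=(P_i^+-P_i^-)/2$. Then $|f_i-P_i|\le t_i$, so
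$$\Big|\prod f_i-\prod P_i\Big|\le\prod(1+t_i)-1.$$
Under a $(\sum K_i)$-wise uniform law, $\prod P_i$ and $\prod(1+t_i)$ have their uniform means. These means factorize, and $|\mathbb EP_i|,\mathbb Et_i\le\delta$. ∎

*Proof of Theorem 3.2.* Call $\Lambda$ *attainable* if the conclusion holds for every $\delta>0$. The identity map, in a basis where $\zeta$ is a coordinate, attains $1/J$. Fix an integer $\Lambda^*\ge1$. We find $c>0$ such that whenever $\Lambda\le\Lambda^*$ is attainable, so is $\Lambda/(1-c)$. Iterating then passes $\Lambda^*$, which proves the theorem.

**Parameters.** Call the $E=2^J-2$ characters other than $1$ and $\zeta$ *ordinary*. Choose $w\ge2$ so large that $p=2^{-w}$ satisfies
$$26E\Lambda^*wp\le\sqrt p/6.$$
For a large integer $M$, put
$$G=(w+1)M,\qquad \theta=\lfloor M\sqrt{p/8}\rfloor,\qquad r=\lceil12pM\rceil.$$
Take $\omega,K,N$ attaining $\Lambda$ with error $\delta$. After increasing $K$ to $\lfloor N/\Lambda\rfloor$, we have $\Lambda K\le N\le2\Lambda^*K$. Every nontrivial character of $\omega$, including $\zeta$, is then $(2\Lambda^*K,\delta)$-balanced. Below, $o(1)$ refers to $\delta\to0$ with $J,w,M$ fixed. It is uniform in $K$, $N$, $B$ and the law of the bits.

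**Construction.** Divide $G$ signs $X_1,\dots,X_G$ into $M$ groups of size $w$ and $M$ spare signs. Let $S(X)$ count the groups whose signs are all $-1$.

For each ordinary $\eta$, take a block of $G$ copies $\omega_{\eta,1},\dots,\omega_{\eta,G}$ of $\omega$, all on disjoint bits. Choose $e_\eta\in\Omega$ with $\eta(e_\eta)=-1$ and $\zeta(e_\eta)=1$. Define
$$S_\eta=S\big(\eta(\omega_{\eta,1}),\dots,\eta(\omega_{\eta,G})\big),\qquad \omega'=\sum_\eta\Big(\sum_i\omega_{\eta,i}+S_\eta e_\eta\Big).$$
Then $\zeta\circ\omega'$ is a product of $N'=EGN$ bits. For ordinary $\xi$,
$$\xi(\omega')=\prod_\eta f_\eta,\qquad f_\eta=\xi(e_\eta)^{S_\eta}\prod_i\xi(\omega_{\eta,i}).$$
We show that the block $\eta=\xi$ saves more degree than the other blocks lose.

**The block $\eta=\xi$.** Let $\mu$ be $(G-\theta)K$-wise uniform. Put $X_i=\xi(\omega_{\xi,i})$ and $\chi=\prod X_i$, so that $f_\xi=\chi\cdot(-1)^S$. By Lemma 1, every product of between $1$ and $G-\theta$ of the $X_i$ has mean $o(1)$ under $\mu$. The density of $X$ relative to uniform signs is therefore
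$$1+\chi P+o(1),\qquad \deg P<\theta.$$
It follows that $\chi P\ge-1-o(1)$. The spare signs give $\mathbb E[\chi(-1)^S]=0$, and hence $\mu f_\xi=\mathbb E[(-1)^SP]+o(1)$.

Fix the grouped signs. Since $\deg P<M$, the average of $P$ over the spare signs is the same on both of their parity classes. On one class $P\ge-1-o(1)$, and on the other $P\le1+o(1)$. This average is therefore at most $1+o(1)$ in absolute value.

Let $a\in\{0,1\}^M$ indicate the groups whose signs are all $-1$. Its coordinates are independent Bernoulli($p$) variables. The function $\widetilde P(a)=\mathbb E[P\mid a]$ is multilinear of degree less than $\theta$, and is bounded by $1+o(1)$. So $\varphi(t)=\widetilde P(t,\dots,t)$ obeys the same bound on $[0,1]$. Checking each monomial gives
$$\mathbb E[(-1)^SP]=(1-2p)^M\varphi\Big(\frac{-p}{1-2p}\Big).$$
By Chebyshev growth,
$$|\mu f_\xi|\le e^{-2pM+2\theta\sqrt{2p}}+o(1)\le e^{-pM}+o(1).$$

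**A block $\eta\ne\xi$.** Let $\mu$ be $(G+2\Lambda^*rw)K$-wise uniform, and put $Y=\prod_i\xi(\omega_{\eta,i})$. If $\xi(e_\eta)=1$, then $\mu f_\eta=\mu Y=o(1)$. Otherwise $f_\eta=Y(-1)^{S_\eta}$. Taylor's theorem for $(1+x)^{S_\eta}$ at $x=-2$ gives
$$\Big|(-1)^{S_\eta}-\sum_{j<r}(-2)^j\binom{S_\eta}j\Big|\le2^r\binom{S_\eta}r.$$
The truncated sum and the right side are polynomials of degree at most $rw$ in the signs $\eta(\omega_{\eta,i})$.

Multiplying $Y$ by one monomial of the truncated sum changes at most $rw$ of its factors from $\xi$ to the nontrivial character $\xi\eta$. By Lemma 1, each such product has mean $o(1)$. Also by Lemma 1, the mean of the right side is its constant coefficient plus $o(1)$. That coefficient is
$$2^r\binom Mrp^r\le(2epM/r)^r\le2^{-r}.$$
Hence $|\mu f_\eta|\le2^{-r}+o(1)$.

**Combining the blocks.** By Lemma 1, $\xi\circ\omega'$ is balanced at degree
$$K'=(EG-\theta+2E\Lambda^*rw)K.$$
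Its error becomes arbitrarily small if we take $M$ large and then $\delta$ small. For large $M$ we have $\theta\ge\sqrt pM/3$ and $r\le13pM$. Thus $K'\le(1-c)EGK$ with $c=\sqrt p/(6E(w+1))$. This gives $N'/K'\ge\Lambda/(1-c)$. ∎

### A.2 Proof of Theorem 3.1

We first extend Theorem 3.2 to an arbitrary set of characters.

**Lemma 2** (Encoding). *Let $\mathcal C$ be a set of nontrivial characters of $\Omega=\mathbb F_2^J$, with $J\ge2$, and let $k\ge1$ and $\delta>0$. There are $K\ge2$ and $\omega:\{\pm1\}^B\to\Omega$ such that:*

1. *$\omega$ maps the uniform distribution to the uniform distribution;*
2. *$\xi\circ\omega$ is $(K,\delta)$-balanced for every $\xi\in\mathcal C$;*
3. *for nontrivial $\zeta\notin\mathcal C$, every monomial of $\zeta\circ\omega$ has degree at least $(k+1)K$.*

*Proof.* For each nontrivial $\zeta\notin\mathcal C$, take a map from Theorem 3.2 with $\Lambda=(k+1)(J+2^J)$ and a sufficiently small error. By composing one such map with automorphisms of $\Omega$, we may give them all the same parameters $K_0,N$. Let $\omega$ be their sum, on disjoint bits, plus the identity map on $J$ further bits.

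The last summand gives (1). Lemma 1 gives (2) with $K=J+2^JK_0$. For (3), $\zeta\circ\omega$ is a product of $N\ge(k+1)K$ bits times a function of other bits. ∎

**The hidden statistic.** Put $c=\alpha/(100k)$. Choose integers $w$ and $L\ge\max(n,2)$ such that $\beta=L/2^w$ satisfies
$$1-\alpha/k\le\beta\le1-50c.$$
Let $\Omega=(\mathbb F_2^w)^L$, and let $u(y)$ count the components $y_l$ that equal zero. Let $\mathcal C$ consist of the nontrivial characters that depend on one component. Then $u=\beta+2^{-w}\sum_{\xi\in\mathcal C}\xi$, and for uniform $y$,
$$\mathbb E[\xi(y)\mid u(y)=t]=\frac{t/\beta-1}{2^w-1}\qquad(\xi\in\mathcal C).\tag{3}$$
Apply Lemma 2 with $\delta=c/L$. The mean of $u\circ\omega$ is at most $\beta+c$ under every $K$-wise uniform law. By duality, there is a polynomial $U$ with
$$\deg U\le K,\qquad U\ge u\circ\omega\ge0,\qquad \mathbb EU\le\beta+c<1.$$

**The instances.** Let $d\to\infty$ with all the preceding parameters fixed. An example is a pair $z=(\iota,x)\in\mathcal Z=[d^K]\times\{\pm1\}^d$, and we call $\iota$ its type. Let $\gamma$ be uniform on $\mathcal Z$. The trainer reports, to $d$ bits, the means of all functions $\mathbf 1[\iota=i]\prod_{a\in S}x_a$ with $|S|\le K$. For large $d$ its size satisfies $T\le d^{2K+2}\le d^{3K}$.

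A uniformly random secret $v$ consists of an injection $\pi:[B]\to[d]$ and a sign vector $\sigma_i\in\{\pm1\}^B$ for each type $i$. With $\odot$ denoting the coordinatewise product, put
$$y_v(z)=\omega(\sigma_\iota\odot x_\pi),\qquad U_v(z)=U(\sigma_\iota\odot x_\pi).$$
A *level-$t$ example* is drawn from $\gamma$ conditioned on $u(y_v)=t$. The clean distribution $D_v$ is that of a level-1 example.

To define the attack, put $m_j=(\beta^j-1+\alpha)/\alpha$. Then $1=m_0\ge m_1\ge\dots\ge m_k\ge0$. A poisoned worker draws a set $A\subseteq[n]$ with probability
$$\sum_{A'\supseteq A,\ |A'|\le k}(-1)^{|A'\setminus A|}\,m_{|A'|}L^{-|A'|}.$$
Grouped by $|A'|$, this is an alternating sum with nonincreasing terms, because $L\ge n$. It is therefore nonnegative. Möbius inversion gives $\Pr[A\supseteq S]=m_{|S|}L^{-|S|}$ for $|S|\le k$, and in particular the total mass is one. The worker receives independent examples of level $L$ at positions in $A$, and of level $0$ elsewhere.

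Let $P_v$ be the resulting mixture, and let $t_1,\dots,t_n$ be the levels of a dataset drawn from it. For $|S|\le k$,
$$\mathbb E_{P_v}\prod_{j\in S}t_j=1-\alpha+\alpha m_{|S|}=\beta^{|S|}.\tag{4}$$
In the *null instance*, the clean distribution is $\gamma$ and every worker has law $\gamma^{\otimes n}$.

**Queries reveal little.** We claim that every $\Phi:\mathcal Z^n\to[-1,1]$ satisfies
$$\mathbb E_v\big(P_v\Phi-\gamma^{\otimes n}\Phi\big)^2=O(d^{-K(k+1)}).\tag{5}$$
Expand the density of $P_v$ in the products $\prod_j\xi_j(y_v(z_j))$. By (3) and (4), a nonconstant product has coefficient zero if it has at most $k$ nontrivial factors and they all lie in $\mathcal C$.

Now expand each character in the underlying bits. By Lemma 2, the density minus one is a linear combination of terms
$$\prod_{j=1}^n\prod_{a\in S_j}\sigma_{\iota_j,a}\,x_{j,\pi(a)},\qquad S_j\subseteq[B].$$
In each term, either at least $k+1$ of the sets are nonempty, or some set has size at least $(k+1)K$. The number of terms and their coefficients do not depend on $d$ or $v$, so it suffices to treat one term. Its correlation with $\Phi$ is
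$$\mathbb E_{\iota_1,\dots,\iota_n}\Big[\widehat\Phi_{\iota}\big(\pi(S_1),\dots,\pi(S_n)\big)\prod_j\prod_{a\in S_j}\sigma_{\iota_j,a}\Big],$$
where $\widehat\Phi_\iota$ denotes the Fourier coefficients of $\Phi$ with the types fixed.

- Suppose $h\ge k+1$ sets are nonempty. Square the correlation and average over the signs. A contribution vanishes unless each value among the $2h$ relevant types occurs at least twice. This event has probability $O(d^{-Kh})$, and $|\widehat\Phi_\iota|\le1$.
- Suppose $|S_j|\ge(k+1)K$. Each value of $\pi(S_j)$ has probability $\binom d{|S_j|}^{-1}$. By Jensen's inequality and Parseval's identity, this quantity bounds the mean square.

This proves (5).

**A valid null output is rarely valid for $D_v$.** Fix $D''$ with $H^2(\gamma,D'')\le c$. Write $D''=D_1+\nu$, where $D_1=\min(D'',2\gamma)$. Since $D''\le2\gamma+2(\sqrt{D''}-\sqrt\gamma)^2$, the mass of $\nu$ is at most $4c$.

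For every $z$ we have $\mathbb E_vU_v(z)=\mathbb EU<1$. By Markov's inequality, $\nu U_v\le40c$ with probability at least $0.9$. Given $\pi$, the quantity $D_1U_v$ is a sum of $d^K$ independent terms in $[0,2d^{-K}]$, with total mean at most $\mathbb EU$. So it is at most $\mathbb EU+c$ with probability $1-o(1)$. With probability at least $0.9-o(1)$, therefore,
$$D''U_v\le\beta+42c\le1-8c.$$

On the other hand, $U_v\ge1$ on the support of $D_v$. By (1), every $D'$ with $H^2(D_v,D')\le c$ has $D'U_v\ge1-2c$. The function $U_v$ is a combination of the trainer's queries whose coefficients have absolute sum $O(d^K)$. If $\mathcal T(D')=\mathcal T(D'')$, the two means of $U_v$ differ by $O(d^K2^{-d})<6c$. Hence $\mathcal T(D'')$ is valid for $D_v$ with probability at most $0.1+o(1)$.

**Conclusion.** Suppose a defense of complexity less than $T^{k/3}\le d^{Kk}$ meets the guarantee. Run it on the null instance with exact answers. By (5), Chebyshev's inequality and a union bound, all these answers are also admissible for $P_v$ with probability $1-o(1)$.

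Let the oracle for $P_v$ return the null answers whenever they are admissible. The null output is invalid for the null instance with probability at most $1/3$. Averaged over $v$, the defense therefore succeeds on $P_v$ with probability at most $1/3+0.1+o(1)<2/3$. This is a contradiction. ∎

### A.3 Proof of Theorem 5.1

We return to the notation of Section 4, and take $c$ small enough that $s\ge1$. Call $q$ *revealing* if
$$|Dq|\ge b\Big(\sqrt{D(q^2)/n}+1/n\Big).$$
For a dataset $z$, let $\tau(z)$ be the largest $j\le\ell$ such that none of $q_{1,z_{<1}},\dots,q_{j,z_{<j}}$ is revealing.

**Concentration.** Let $\mathcal G$ contain the following functions, for every run of the trainer and every choice that the algorithm could make:
$$Q,\qquad Q\,\mathbf 1[\tau=\ell],\qquad \Psi_{q,\lambda},\qquad \tfrac12+\tfrac1{2n}\textstyle\sum_jq(z_j),\qquad \mathbf 1[F>0]\ \text{ for all }F\in\mathcal F.$$
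This family does not depend on the data. To bound its size, note the following.

- There are at most $2^{T+1}$ runs, because a run is determined by its answer bits.
- A basic solution of (2) is determined by a choice of basis columns and at most $\dim\mathcal F$ equations $F(\mathcal W)\in\{0,1\}$. Its description length is $\mathrm{poly}(T^k,n)$, independently of $m$.
- A probe is specified by at most $M+1$ further datasets, an index and a sign.
- The sets $\{F>0\}$ have VC dimension at most $\dim\mathcal F$. By Sauer's lemma there are at most $(2^{nT}+1)^{\dim\mathcal F}$ of them per run.

Thus $\ln|\mathcal G|\le\mathrm{poly}(T^k,n,1/\alpha)\ln(2/\delta)$. By Hoeffding's inequality and a union bound, the following hold in all rounds with probability at least $1-\delta/2$.

**(G1)** For each $f\in\mathcal G$, the average over normal workers is within $\varepsilon_1$ of $D^{\otimes n}f$. Hence $|\widehat Pf-D^{\otimes n}f|\le\alpha+\varepsilon$.

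**(G2)** Both $\widetilde PQ$ and $g_0$ are within $\varepsilon$ of $\rho^{\otimes\ell}Q$, and every probe has $|\rho q|\le\varepsilon_1$.

For the last assertion, $\rho q_{j,x}$ is an average of $M$ independent mean-zero terms in $[-1,1]$, and there are at most $n2^{nT}$ pairs $(j,x)$.

The rest of the proof consists of four lemmas, proved in A.4–A.7.

**Lemma 3** (Test). *Under (G1), an accepted probe has $Dq>8\varepsilon_1$. Every revealing probe with $Dq>0$ is accepted.*

**Lemma 4** (Progress). *Under (G1) and (G2), whenever (2) has value above $\alpha+5\varepsilon$, some probe is accepted. There are fewer than $R$ updates.*

**Lemma 5** (Certificate). *Assume (G1) and (G2). Outside an event of probability $\delta/2$, the final $\rho$ and $V$ satisfy:*

*(a) $\rho u\ge D\min(u,1)-O(\alpha/k)$ for all nonnegative $u\in V$, provided that $k\le c\sqrt{n/\ln(1/\alpha)}$;*

*(b) $\rho u\cdot D(1/u)\ge1-O(\alpha/k)$ for all positive $u\in V$.*

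**Lemma 6** (Duality). *Let $V$ be a linear space of functions on $\mathcal Z$ that contains the constants, and let $0<h<1$.*

*(a) If $\rho u\ge D\min(u,1)-h$ for all nonnegative $u\in V$, then some distribution $D'$ agrees with $\rho$ on $V$ and has $d_{TV}(D,D')\le h$.*

*(b) If $\rho u\cdot D(1/u)\ge(1-h)^2$ for all positive $u\in V$, then some distribution $D'$ agrees with $\rho$ on $V$ and has $H^2(D,D')\le h$.*

Lemmas 5 and 6 give, for each distance, a distribution $D'$ within $O(\alpha/k)$ of $D$ that agrees with $\rho$ on every query of $\mathcal T(\rho)$. (If this bound is at least $1$, take $D'=\rho$.) By induction on the queries, $\mathcal T(D')=\mathcal T(\rho)$. The algorithm solves at most $RI$ linear programs of polynomial size and tests polynomially many probes, so its running time is polynomial in $m$. ∎

### A.4 Proof of Lemma 3

Let $\vartheta\le n$ be the stopping time of the walk. Wald's identity gives
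$$D^{\otimes n}\Psi_{q,\lambda}=\kappa/4+\lambda\,Dq\;\mathbb E\vartheta.$$
If $q$ is accepted, (G1) gives $\lambda\,Dq\;\mathbb E\vartheta>\varepsilon$. Hence $Dq>\varepsilon/n=8\varepsilon_1$.

Now let $q$ be revealing, with $\mu=Dq>0$. Put $A=2\alpha(1+\kappa/2)\le\min(3\alpha,1-\kappa/2)$. Since $2\alpha/n\le A/(n\mu)\le3\alpha/b\le\kappa/8$, the grid contains a $\lambda$ with
$$A/(1+\kappa/8)\le n\lambda\mu\le A.$$
The mean path of the unstopped walk stays at distance at least $\kappa/8$ from both barriers. By Kolmogorov's maximal inequality,
$$\Pr[\vartheta<n]\le\frac{64n\lambda^2D(q^2)}{\kappa^2}\le\frac{64A^2}{\kappa^2b^2}\le\frac\kappa8.$$
Therefore $\lambda\mu\,\mathbb E\vartheta\ge A(1-\kappa/4)\ge2\alpha+25\varepsilon$. By (G1), the test accepts. ∎

### A.5 Proof of Lemma 4

Draw $z\sim D^{\otimes\ell}$ and abbreviate $q_j=q_{j,z_{<j}}$. Put
$$X=\mathbb E\sum_{j\le\tau}|Dq_j|,\qquad Y=\mathbb E\sum_{j\le\tau}D(q_j^2).$$
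The event $\{j\le\tau\}$ depends only on $z_{<j}$, and $g_j=g_{j-1}+q_j(z_j)\in[0,1]$. Telescoping $g_j^2$ gives $Y\le1+2X$. None of the $q_j$ in these sums is revealing, so Cauchy–Schwarz gives
$$X\le b\big(\sqrt{\ell Y/n}+\ell/n\big)\le\frac\varepsilon4\big(\sqrt{1+2X}+1\big)\le\frac\varepsilon4(2+X).$$
Hence $X\le\varepsilon$. Since $g_\ell=Q$,
$$D^{\otimes\ell}\big(Q\,\mathbf 1[\tau=\ell]\big)\le\mathbb Eg_\tau\le g_0+\varepsilon.$$

If no probe is revealing, then $\tau=\ell$ on every worker, and (G1) gives $\widehat PQ\le g_0+\alpha+2\varepsilon$. But a value above $\alpha+5\varepsilon$ in (2), together with (G2), gives $\widehat PQ>g_0+\alpha+3\varepsilon$. So some probe is revealing. By Lemma 3, it or its negative is accepted.

Let $\widehat D$ be uniform on the normal workers' examples. Initially $\mathrm{KL}(\widehat D\|\rho)\le\ln2$. An accepted probe has $\widehat Dq\ge6\varepsilon_1$ by Lemma 3 and (G1), and $\rho q\le\varepsilon_1$ by (G2). Each update therefore reduces the divergence by
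$$\widehat D\ln(1+\varepsilon_1q)-\ln(1+\varepsilon_1\rho q)\ge4\varepsilon_1^2.$$
So there are fewer than $R$ updates. ∎

### A.6 Proof of Lemma 5

Put $\eta=2\alpha+8\varepsilon\le\min(3\alpha,1-\kappa/2)$. We first show that at termination
$$D^{\otimes\ell}\min(F,1)\le\rho^{\otimes\ell}F+\eta\qquad\text{for all nonnegative }F\in\mathcal F.\tag{6}$$
If (6) fails in some round, fix a violating $F$ before the synthetic samples are drawn. It has $\rho^{\otimes\ell}F<1$. Integrating (G1) over its level sets gives
$$\widehat P\min(F,1)>\rho^{\otimes\ell}F+\alpha+7\varepsilon.$$
By Markov's inequality, each synthetic sample has $\widetilde PF>\rho^{\otimes\ell}F+\varepsilon$ with probability at most $1/(1+\varepsilon)$. So the algorithm stops in this round with probability at most $(1+\varepsilon)^{-I}\le\delta/(4R)$. A union bound over the rounds proves (6).

For positive $F\in\mathcal F$, apply (6) to $F/t$, where $t$ is a $(1-\eta)$-quantile of $F$ under $D^{\otimes\ell}$. This gives a function $W:\mathcal Z^\ell\to[0,1]$, the possibly fractional indicator of the lowest $1-\eta$ mass, with
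$$D^{\otimes\ell}W=1-\eta,\qquad \rho^{\otimes\ell}F\ge D^{\otimes\ell}(WF).\tag{7}$$

*Part (b).* Take $F=\prod_l\bar u^{(l)}$. By convexity, $D^{\otimes\ell}(1/F)\le(D(1/u))^k$. Cauchy–Schwarz and (7) give
$$(1-\eta)^2\le D^{\otimes\ell}(WF)\,D^{\otimes\ell}(1/F)\le\big(\rho u\cdot D(1/u)\big)^k.$$
Taking $k$-th roots proves (b), since $\ln\frac1{1-\eta}=O(\alpha)$.

*Part (a).* Let $f=\min(u,1)$, and take
$$F=\prod_l(1+\bar u^{(l)})\ \ge\ G=\prod_l(1+\bar f^{(l)}).$$
We have $D^{\otimes\ell}G=(1+Df)^k$ and
$$G\le(1+Df)^k\exp\Big(\sum_l\frac{\bar f^{(l)}-Df}{1+Df}\Big).$$
Hoeffding's lemma yields $\|G\|_p\le(1+Df)^ke^{pk/(8s)}$ for $p\ge1$. By (7) and Hölder's inequality applied to $(1-W)G$,
$$(1+\rho u)^k\ge(1+Df)^k\big(1-\eta^{1-1/p}e^{pk/(8s)}\big).$$

Choose $p=(16/\kappa)\ln(e/\eta)$. Since $s=\Omega(n/k)$, the assumption on $k$ ensures $pk/(8s)\le\kappa/16$. The subtracted term is then at most $\eta e^{\kappa/8}\le\min(4\alpha,1-\kappa/4)$. Taking $k$-th roots gives $\rho u\ge Df-O(\alpha/k)$. ∎

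### A.7 Proof of Lemma 6

In both cases the ball $\mathcal B$ of admissible distributions is compact and convex. If the conclusion fails, separation gives $u\in V$ with
$$\rho u<\min_{D'\in\mathcal B}D'u.\tag{8}$$
After subtracting a constant, we may assume $\min u=u(z_0)=0$.

*(a)* Move the mass $h$ of $D$ on which $u$ is largest to $z_0$, and let $t$ be the cutoff value. The result lies in $\mathcal B$, and under it $u$ has mean $D\min(u,t)-ht$. This is at most $\rho u$, by the hypothesis applied to $u/t$, or trivially if $t=0$. That contradicts (8).

*(b)* For $t>0$, let $u_t=u+t$, let $D_t$ be proportional to $D/u_t^2$, and let $a_t=1-H^2(D,D_t)$. Direct computation gives
$$D_tu_t=a_t^2/D(1/u_t).$$
If $a_t=1-h$ for some $t$, then $D_t\in\mathcal B$, and the hypothesis gives $D_tu\le\rho u$. That contradicts (8).

Otherwise $a_t>1-h$ for all $t$, since $a_t$ is continuous and tends to $1$ as $t\to\infty$. Put $\theta=(1-h)^2/a_t^2$ and $D'=\theta D_t+(1-\theta)\delta_{z_0}$. Then $D'\in\mathcal B$, and
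$$D'u\le\theta D_tu_t=(1-h)^2/D(1/u_t)\le\rho u+t.$$
Letting $t\to0$ contradicts (8). ∎

### A.8 Proof of Proposition 5.2

Omit the linear program. In each round, use the probes $q=\mathbf 1_A-a$ for all sets $A=\{u>0\}$ with $u\in V$, where $a$ is $\rho(A)$ rounded down to a multiple of $\varepsilon_1$. Update on an accepted probe, and stop if there is none.

Over all runs, Sauer's lemma bounds the number of these probes by $2^{O(T^2)}/\varepsilon_1$. So (G1) holds for their averages and their walks with the stated $m$. Lemma 3 and the divergence argument in A.5 apply unchanged, and the procedure stops.

At that point no probe with positive mean is revealing. Hence every such set satisfies
$$D(A)-\rho(A)\le2b/\sqrt n+\varepsilon_1=O(\alpha/\sqrt n).$$
Integrating over level sets gives $\rho u\ge D\min(u,1)-O(\alpha/\sqrt n)$ for all nonnegative $u\in V$. Lemma 6(a) completes the proof. ∎
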